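# The Critical Dimension of Nonconvex Domination Cones and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the largest number of variables for which smooth unconstrained vector optimization problems can have solutions that survive small perturbations. The result holds for every closed semialgebraic domination cone that is stable under addition of the nonnegative orthant. For the cone of an arbitrary voting rule it expresses the instability dimension through configuration spaces of polyhedral cones. For weighted rules we compute the critical quota in every dimension up to the weight of one voter, which extends Saari's theorem for equal weights. Exact evaluation is NP-hard for weighted rules and $\exists\mathbb R$-hard for general rules. Applications are given to location problems with ellipsoidal norms and with the $\ell_1$ norm.

**Key Words:** Nonconvex domination cone, nonlinear scalarization, generic existence, weighted voting, Gale duality, location problems.

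**Mathematics subject classifications:** 90C29, 91B12, 52B35, 90B85

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R^m$ be smooth, and let $A$ be a closed, possibly nonconvex cone with $A+\mathbb R^m_+\subseteq A\neq\mathbb R^m$. Suppose that $\bar x$ is a weakly minimal solution, i.e., $f(x)-f(\bar x)\notin-\operatorname{int}A$ for all $x$. Put $k:=(1,\dots,1)$ and consider the function of Gerth and Weidner [6],

$$\varphi_{A,k}(y):=\inf\{t\in\mathbb R:\ y\in tk-A\}.$$

The argument of Bao, Tammer and Hillmann [2, Theorem 5.6] provides a limiting subgradient $y^*$ with

$$y^*\in\partial_L\varphi_{A,k}(0),\qquad \nabla f(\bar x)^Ty^*=0. \tag{1}$$

When does such a problem have solutions to which (1) can be applied? If $A$ lies in a half-space, then minimizing a suitable linear combination of the criteria produces one. Otherwise a solution may exist only because of an exact coincidence in the data.

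Our aim is to find the dimension at which this change occurs. The question has two sources.

— Domination cones go back to Yu [20]. Scalarization, duality and optimality conditions for nonconvex ones are developed in [2, 6, 9, 14]. Those results describe solutions, but leave open whether solutions persist under perturbation.

— A voting rule defines a nonconvex domination cone, and the weakly minimal solutions form its core. Following Plott [13], Schofield [16] introduced the instability dimension, from which on the core is generically empty. Banks [1] found an error in the estimates of McKelvey and Schofield [11]. Saari [15] then obtained the exact value for quota rules with equal weights. For unequal weights, stable cores in the plane were found in [17]. We are not aware of a determination for general rules, or for general weights.

We prove the following results.

1. Every semialgebraic cone $A$ as above has a *critical dimension* $N(A)$, given by a dimension count in Grassmannians. For $n\le N(A)$, all problems in some open set have solutions. For $n>N(A)$, almost every linear perturbation of any $C^2$ problem has none (Theorems 3.3 and 3.4).
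2. For every voting rule without vetoers, $N$ is determined by the ways of placing the complements of winning coalitions in faces of a polyhedral cone (Theorem 4.1).
3. For weights $w_1\ge\dots\ge w_m$, an explicit formula gives the quota above which $N\ge n$, with error at most $\min\{w_1/2,\,w_{\lceil n/2\rceil}\}$ (Theorem 4.5). For weighted majority without ties and $n\ge2$, the inequality $w_1>w_2+\dots+w_{n+1}$ is sufficient and $w_1>w_2+\dots+w_n$ is necessary (Corollary 4.7).
4. Deciding $N\ge2$ is NP-hard for weighted majority rules. Deciding $N\ge5$ is $\exists\mathbb R$-hard for rules given by monotone formulas (Theorem 4.9).

Counting codimensions to prove nonexistence is the method of [1, 15, 16]. The new ingredients are a converse valid for every semialgebraic cone, and the evaluation of the codimension for rules without symmetry. For the latter we use Gale duality [4] and a sign-change argument of the type due to Gantmacher and Krein [5].

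Section 2 collects the tools. Section 3 treats general cones, and Section 4 treats voting rules. Section 5 returns to the location problems of [2].

## 2 Preliminaries

### 2.1 Semialgebraic sets

We write $[m]:=\{1,\dots,m\}$ and assume $m\ge2$. The rows of $M\in\mathbb R^{m\times n}$ are denoted by $v_1,\dots,v_m$. A family of vectors is *positively dependent* if its convex hull contains $0$. By Gordan's theorem, this fails exactly when some linear functional is positive on the whole family. Vectors in $\mathbb R^n$ are in *general position* if any $n$ or fewer of them are linearly independent.

We use the following facts from [3]. A semialgebraic set is a finite union of smooth semialgebraic submanifolds, called strata. Dimensions add along a semialgebraic surjection whose fibers have constant dimension. The image of a stratum under a polynomial map has dimension equal to the maximal rank of the differential. In particular, a polynomial map on $\mathbb R^p$ sends every nonempty open semialgebraic set to a set of the same dimension as its whole image.

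**Lemma 2.1.** *Let $X\subseteq\mathbb R^{m\times n}$ be semialgebraic of codimension greater than $n$, and let $f:\mathbb R^n\to\mathbb R^m$ be $C^2$. Then, for almost every $\Lambda\in\mathbb R^{m\times n}$, we have $\nabla f(x)+\Lambda\notin X$ for all $x$.*

*Proof.* The exceptional matrices form the image of $X\times\mathbb R^n$ under the $C^1$ map $(M,x)\mapsto M-\nabla f(x)$. The domain is a finite union of manifolds of dimension less than $mn$. □

### 2.2 Nonlinear scalarization and critical points

A *domination cone* is a closed cone with $A+\mathbb R^m_+\subseteq A\ne\mathbb R^m$. Up to a linear change of coordinates, this covers the cones admitted in [2, Section 5.3]. We have $\operatorname{int}A=A+\operatorname{int}\mathbb R^m_+$. This set is dense in $A$. It is also connected, because translation along $k$ carries each of its points into $\operatorname{int}\mathbb R^m_+$. Consequently,

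$$\text{a hyperplane through }0\text{ misses }\operatorname{int}A\iff\text{it has a normal in }A^+\setminus\{0\}, \tag{2}$$

where $A^+:=\{y^*:\langle y^*,y\rangle\ge0\ \ \forall y\in A\}$. The Fréchet subdifferential of $\varphi_{A,k}$ at $0$ is $\{y^*\in A^+:\langle y^*,k\rangle=1\}$.

**Definition 2.2.** *Put*

$$\Sigma_n=\Sigma_n(A):=\{M\in\mathbb R^{m\times n}:\ M\mathbb R^n\cap\operatorname{int}A=\emptyset\}.$$

*A point $x$ is* **critical** *for $f$ if $\nabla f(x)\in\Sigma_n$. For semialgebraic $A$, let $c_n$ be the codimension of $\Sigma_n$, with $c_0:=0$. The* **critical dimension** *of $A$ is*

$$N(A):=\sup\{n\ge0:\ c_n\le n\}.$$

The set $\Sigma_n$ is closed, and it is semialgebraic whenever $A$ is.

**Lemma 2.3.** *Let $f$ be $C^1$. Every local weakly minimal solution is critical. If the components of $f$ are convex, then every critical point is a weakly minimal solution.*

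*Proof.* If $\nabla f(\bar x)h\in\operatorname{int}A$, then $f(\bar x-th)-f(\bar x)\in-\operatorname{int}A$ for small $t>0$. In the convex case, $\nabla f(\bar x)(\bar x-x)\in f(\bar x)-f(x)+\mathbb R^m_+$. Hence $f(\bar x)-f(x)\in\operatorname{int}A$ implies that $\bar x$ is not critical. □

## 3 Critical dimension of nonconvex domination cones

In this section $A$ is a semialgebraic domination cone unless stated otherwise. We first show that the inequality $c_n\le n$ has a single threshold.

**Proposition 3.1.** *For $n\ge1$ we have $c_{n-1}\le\max\{c_n-1,0\}$. Hence $c_n\le n$ if and only if $n\le N(A)$.*

*Proof.* Deleting a column maps $\Sigma_n$ into $\Sigma_{n-1}$. This settles the case $c_n=0$.

Let $c_n\ge1$, and let $T$ be a tangent space to a stratum of codimension $c_n$. For some $j$, the space $T$ does not contain all matrices supported on column $j$. Deleting this column therefore has a kernel of dimension at most $m-1$ on $T$. Thus

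$$\dim\Sigma_{n-1}\ge mn-c_n-(m-1)=m(n-1)-(c_n-1).\qquad\square$$

The next result shows that neither the symmetry of Hessians nor convexity obstructs transversality.

**Proposition 3.2.** *Let $X\subseteq\mathbb R^{m\times n}$ be a submanifold of codimension $c\le n$, and let $M\in X$. There are positive definite matrices $H_1,\dots,H_m$ such that the Jacobian of the map with components*

$$f_i(x):=\langle v_i,x\rangle+\tfrac12\langle H_ix,x\rangle \tag{3}$$

*is transversal to $X$ at $x=0$.*

*Proof.* Let $\mathcal N$ be the normal space of $X$ at $M$. For a tuple $H$ of symmetric matrices define

$$T_H:\mathcal N\to\mathbb R^n,\qquad T_H(Y):=\sum_{i=1}^mH_iY_i,$$

where $Y_i$ is the $i$th row of $Y$. Transversality means that $T_H$ is injective.

Choose $H$ for which $T_H$ has maximal rank, and suppose that $T_H(Y)=0$ with $Y\neq0$. The rank is then less than $c\le n$, so some $u\in\mathbb R^n$ lies outside the range. A symmetric matrix can map a given nonzero vector to any vector. Hence there is a tuple $H'$ with $T_{H'}(Y)=u$.

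Take $Y^1,\dots,Y^s$ whose images form a basis of the range of $T_H$. For small $\varepsilon>0$, the vectors

$$T_{H+\varepsilon H'}(Y^1),\ \dots,\ T_{H+\varepsilon H'}(Y^s),\qquad \varepsilon^{-1}T_{H+\varepsilon H'}(Y)=u$$

are independent. This contradicts maximality.

Thus some $c\times c$ minor of $T_H$ is a nonzero polynomial in $H$. It cannot vanish on the open set of positive definite tuples. □

**Theorem 3.3.** *Let $A$ be a semialgebraic domination cone and $n\ge1$.*

(i) *Let $n\le N(A)$. There are a map $f$ with strongly convex quadratic components and $\delta>0$ such that every $C^1$ map $g$ with $\|\nabla g-\nabla f\|<\delta$ on the unit ball has a critical point. In particular, all maps in a Whitney $C^2$ neighborhood of $f$ have weakly minimal solutions.*

(ii) *Let $n>N(A)$. For every $C^2$ map $f$ and almost every $\Lambda$, the map $x\mapsto f(x)+\Lambda x$ has no local weakly minimal solution. Such solutions are also absent for all maps in an open dense subset of $C^\infty(\mathbb R^n,\mathbb R^m)$ with the Whitney topology.*

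*Proof.* (i) By Proposition 3.1, $\Sigma_n$ has a stratum $X$ of codimension $c\le n$. Choose $M\in X$ and take $f$ from (3). The case $c=0$ is immediate.

For $c\ge1$, write $X=\pi^{-1}(0)$ near $M$, where $\pi$ is a submersion into $\mathbb R^c$. By transversality, $\pi\circ\nabla f$ restricts to a local diffeomorphism at $0$ on some $c$-dimensional subspace. It has nonzero Brouwer degree on a small ball of that subspace. For small $\delta$ the same holds for $\pi\circ\nabla g$, so $\nabla g$ meets $X$. Small $C^2$ perturbations preserve convexity, and Lemma 2.3 applies.

(ii) The first assertion follows from Lemmas 2.1 and 2.3. By Thom's theorem [7, Chapter II], the smooth maps whose Jacobians are transversal to all strata of $\Sigma_n$ are dense. Since $c_n>n$, these Jacobians miss $\Sigma_n$. Missing the closed set $\Sigma_n$ is an open condition. □

For $0\le r\le m-1$ put

$$Z_r:=\{L\in\operatorname{Gr}(r,m):\ L\cap\operatorname{int}A=\emptyset\},\qquad\delta_r:=\dim Z_r,$$

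where $\operatorname{Gr}(r,m)$ is the Grassmannian of $r$-dimensional subspaces and $\dim\emptyset:=-\infty$.

**Theorem 3.4.** *Let $A$ be a semialgebraic domination cone. If $A^+\ne\{0\}$, then $N(A)=\infty$. Otherwise*

$$N(A)=\max\Big\{\Big\lfloor\frac{\delta_r}{m-r-1}\Big\rfloor:\ 0\le r\le m-2,\ \ \delta_r\ge r(m-r-1)\Big\}\le2m-4. \tag{4}$$

*Proof.* For $r\le n$, the matrices with a given $r$-dimensional range form a set of dimension $rn$. Hence $\dim\Sigma_n=\max_{r\le n}(\delta_r+rn)$, and

$$c_n\le n\iff(m-r-1)\,n\le\delta_r\ \text{ for some }r\le\min\{n,m-1\}.$$

By (2), $Z_{m-1}\neq\emptyset$ exactly when $A^+\neq\{0\}$. In this case all $n\ge m-1$ qualify. Otherwise we obtain the stated maximum. The upper bound follows from $\delta_r\le r(m-r)$. □

**Corollary 3.5.** *Let $A$ be any domination cone, not necessarily semialgebraic. Let $n>2m-4$ and let $f$ be $C^2$. For almost every $\Lambda$, each local weakly minimal solution of $f+\Lambda$ satisfies* (1) *for this map with a Fréchet subgradient $y^*$.*

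*Proof.* The matrices of rank at most $m-2$ have codimension $2(n-m+2)>n$; compare [8] for this classical count. By Lemmas 2.1 and 2.3, the range of the Jacobian at a solution is a hyperplane missing $\operatorname{int}A$. Now use (2). □

**Example 3.6.** *The number $2m-4$ is sharp in both results for $m\ge3$. Write $k^\perp=E\oplus\mathbb Re$ orthogonally, with $\|e\|=1$. Let $P_E$ be the orthogonal projection onto $E$, and put*

$$A:=\{y:\ 2\langle y,k\rangle\ge\|P_Ey\|-|\langle y,e\rangle|\}.$$

*This is a domination cone because $\langle h,k\rangle\ge\|h\|$ for $h\in\mathbb R^m_+$. Since $\pm e\in\operatorname{int}A$, we have $A^+=\{0\}$, so there are no Fréchet subgradients at $0$. All $(m-2)$-dimensional subspaces near $E$ miss $\operatorname{int}A$. Hence $\delta_{m-2}=2m-4=N(A)$.*

If the components of $f$ are strongly convex, then (1) always holds somewhere: choose $y^*\in\partial_L\varphi_{A,k}(0)$ and minimize $\langle y^*,f\rangle$. For $n>N(A)$ and almost every linear perturbation, none of the points satisfying (1) is a solution.

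## 4 Domination cones of voting rules

A *rule* is a nonempty family $\mathcal W$ of nonempty subsets of $[m]$ that is closed under supersets. Its members are the *winning* coalitions. A *vetoer* is a voter who belongs to all of them. The rule is *proper* if any two winning coalitions intersect. It is *decisive* if, for each $S$, exactly one of $S$ and $[m]\setminus S$ wins.

The domination cone of $\mathcal W$ and its scalarization function are

$$A_{\mathcal W}:=\bigcup_{S\in\mathcal W}\{y:\ y_i\ge0\ \ \forall i\in S\},\qquad\varphi_{A_{\mathcal W},k}(y)=\min_{S\in\mathcal W}\max_{i\in S}y_i.$$

Thus $\bar x$ is weakly minimal exactly when no point strictly improves all criteria of a winning coalition. We write $N(\mathcal W):=N(A_{\mathcal W})$. By Theorem 3.3, $N(\mathcal W)+1$ is the instability dimension. Moreover,

$$M\in\Sigma_n\iff(v_i)_{i\in S}\text{ is positively dependent for every }S\in\mathcal W. \tag{5}$$

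### 4.1 Arbitrary rules

The complements of the winning coalitions form a simplicial complex $\Delta$. For $0\le d\le m-1$, let $R_d$ be the set of spanning configurations $(g_1,\dots,g_m)$ in $\mathbb R^{d+1}$ such that, for each $T\in\Delta$, the vectors $g_i$ with $i\in T$ lie in a proper face of $\operatorname{cone}\{g_1,\dots,g_m\}$. Let $\gamma_d$ be the codimension of $R_d$ in $\mathbb R^{m\times(d+1)}$.

Let $e(\Delta)$ be the least dimension of a simplicial polytope, with vertices labeled by distinct voters, whose boundary complex contains $\Delta$. The boundary complex of a point is $\{\emptyset\}$.

**Theorem 4.1.** *Let $\mathcal W$ be a rule.*

(i) *If $\mathcal W$ has a vetoer, then $N(\mathcal W)=\infty$. Otherwise*

$$N(\mathcal W)=\max\Big\{r+\Big\lfloor\frac{r-\gamma_d}{d}\Big\rfloor:\ 1\le d\le m-1,\ \ r=m-d-1,\ \ \gamma_d\le r\Big\}.$$

(ii) *The set $\Sigma_n$ has interior points if and only if $n\le m-1-e(\Delta)$.*

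*Proof.* (i) The cone $A_{\mathcal W}^+$ consists of the nonnegative vectors supported on the vetoers.

Let $r=m-d-1$ and $L\in\operatorname{Gr}(r,m)$. Take a matrix $G$ whose columns form a basis of $L^\perp$, and denote its rows by $g_i$. By Gordan's theorem, $L\in Z_r$ exactly when each winning coalition $S$ supports a nonzero nonnegative vector $G\xi$. Such a functional $\xi$ exposes a proper face containing all $g_i$ with $i\notin S$, and conversely.

Hence $L\in Z_r$ if and only if $G\in R_d$. This gives $\delta_r=r(d+1)-\gamma_d$, and Theorem 3.4 yields the formula.

(ii) For $n\ge m$, almost all matrices are surjective, so $\Sigma_n$ has no interior. For $n\le m-1$, almost all have rank $n$. In that case $c_n=0$ if and only if $\gamma_d=0$, where $d=m-n-1$.

Suppose that $\gamma_d=0$, and choose $G\in R_d$ in general position. Since $\emptyset\in\Delta$, some nonzero functional is nonnegative on all $g_i$. A positive dependence would involve a spanning subset on which this functional vanishes, which is impossible. We may therefore rescale the $g_i$ by positive factors into an affine hyperplane missing $0$. Their convex hull is a simplicial $d$-polytope whose boundary contains $\Delta$.

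Conversely, take such a polytope, put the unused labels in its relative interior, and homogenize. Each $T\in\Delta$ lies in a simplicial facet, and this persists under small perturbations. Thus $\gamma_d=0$. By Proposition 3.1, $c_n=0$ implies $c_{n-1}=0$, which finishes the proof. □

For decisive rules only configurations in general position matter. Let $\Sigma_n^i$ be the set of configurations $(v_j)_{j\ne i}$ in which every winning coalition not containing $i$ is positively dependent.

**Corollary 4.2.** *Let $\mathcal W$ be decisive and $n\ge1$. Every $M\in\Sigma_n$ has a zero row, and $N(\mathcal W)\ge n$ if and only if some $\Sigma_n^i$ has interior points. If there is no vetoer, then*

$$N(\mathcal W)=m-2-\min_{i\in[m]}e(\Delta_i),$$

*where $\Delta_i$ is the link of $i$ in $\Delta$, with label set $[m]\setminus\{i\}$.*

*Proof.* The first assertion is Plott's observation [13]. If no row vanishes, choose $h$ with $\langle v_i,h\rangle\ne0$ for all $i$. Either the positive or the negative indices form a winning coalition, contrary to (5).

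Thus $\Sigma_n$ is the union of the sets $\{v_i=0\}\times\Sigma_n^i$, and $c_n=n+\min_i\operatorname{codim}\Sigma_n^i$. Apply Theorem 4.1(ii) to the winning coalitions not containing $i$. □

### 4.2 Weighted rules

Let $w_1\ge\dots\ge w_m\ge0$, put $w_i:=0$ for $i>m$, and write $w(S):=\sum_{i\in S}w_i$. For a quota $0<q\le w([m])$, let $S$ win when $w(S)\ge q$. Define

$$\mu:=2q-w([m]),\qquad P(h):=\{i:\langle v_i,h\rangle>0\},\qquad I(M):=\max_h\big(2w(P(h))-w([m])\big).$$

Then

$$M\in\Sigma_n\iff I(M)<\mu. \tag{6}$$

Let $\mathcal B_n$ be the family of sets $B=\{b_1<\dots<b_n\}$ of positive integers with

$$\sum_{p=1}^n(b_p-p)\le n.$$

Its only member that does not contain $1$ is $\{2,\dots,n+1\}$. For $B\in\mathcal B_n$, let $s<s'$ be the two smallest positive integers outside $B$, and put

$$\omega(B):=\begin{cases}w(B)-w_s+w_{s'}&\text{if }1\in B,\\ w(B)-w_1&\text{if }1\notin B,\end{cases}\qquad\kappa_n:=\min_{B\in\mathcal B_n}\omega(B).$$

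All these sets lie in $[2n]$. After fixing $s$ and $s'$, dynamic programming computes the minimum with a number of operations polynomial in $n$.

The first lemma gives lower bounds for $I(M)$. The second produces configurations with small $I(M)$.

**Lemma 4.3.** *Let $h\in\mathbb R^n$ and $Z:=\{i:\langle v_i,h\rangle=0\}$. If $J\subseteq Z$ indexes linearly independent rows, then*

$$I(M)\ge w(J)-w(Z\setminus J)+|w(P(h))-w(P(-h))|.$$

*Proof.* Choose $u$ with $\langle v_i,u\rangle=1$ for $i\in J$. For small $\varepsilon>0$, the set $P(\pm h+\varepsilon u)$ contains $J\cup P(\pm h)$. Take the sign that gives the larger weight. □

**Lemma 4.4.** *Let $r\ge1$ and $1\le b_1<\dots<b_r\le m$. Put $\rho_j:=\#\{p:b_p\le j\}$ and*

$$\mathcal U:=\{U\in\mathbb R^{m\times r}:\ U_{ip}=0\text{ for }i<b_p\}.$$

*There is a nonempty open semialgebraic set $\mathcal O\subseteq\mathcal U$ whose members satisfy $U_{i1}>0$ for $i\ge b_1$ and have the following property. For all $\xi\in\mathbb R^r$ and $j\ge b_1$, the sequence $(U\xi)_{b_1},\dots,(U\xi)_j$ has at most $\rho_j-1$ sign changes, zeros being ignored.*

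*Proof.* We use induction on $r$. For $r=1$, positivity of the column suffices.

Let $r>1$, and let $\mathcal O'\subseteq\mathcal U'$ be the sets for $b_2,\dots,b_r$. Given $U\in\mathcal U$ with $U_{i1}>0$ for $i\ge b_1$, define $U'\in\mathcal U'$ by

$$U'_{ip}:=\frac{U_{ip}}{U_{i1}}-\frac{U_{i-1,p}}{U_{i-1,1}}\qquad(i>b_1,\ p\ge2),$$

the other rows being zero. This map is continuous and semialgebraic, and summation shows that it is onto $\mathcal U'$. Let $\mathcal O$ be the preimage of $\mathcal O'$.

The sequence $x_i:=(U\xi)_i/U_{i1}$ has successive differences $(U'\xi')_i$, where $\xi'=(\xi_2,\dots,\xi_r)$. It is constant for $b_1\le i<b_2$. Up to an index $j\ge b_2$, its differences have at most $\rho_j-2$ sign changes. Hence the sequence itself has at most $\rho_j-1$. □

**Theorem 4.5.** *Let $\mathcal W$ be a weighted rule, $n\ge1$, and $\eta_n:=\min\{w_1,\,2w_{\lceil n/2\rceil}\}$.*

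(i) *If $\mu>\kappa_n$, then $N(\mathcal W)\ge n$.*

(ii) *If $\mu\le\kappa_n-\eta_n$, then $N(\mathcal W)<n$.*

*Proof.* For a matrix of rank $r$, let $b_1<\dots<b_r$ be the indices of the rows that are not combinations of earlier rows. We call $B_0:=\{b_1,\dots,b_r\}$ its *first basis*. For $p\le r$, let $D_p$ be the set of $i\in[m]\setminus B_0$ such that $v_{b_p}$ has coefficient zero in the expansion of $v_i$. This set contains the $b_p-p$ nonbasis indices smaller than $b_p$.

A matrix is determined by its basis rows and its expansion coefficients. Hence the matrices with given $B_0,D_1,\dots,D_r$ form a set of codimension

$$(m-r)(n-r)+\sum_{p\le r}|D_p|. \tag{7}$$

The set of all matrices with first basis $B_0$ has codimension

$$(m-r)(n-r)+\sum_{p\le r}(b_p-p). \tag{8}$$

*Proof of* (i). Choose $B\in\mathcal B_n$ with $\omega(B)=\kappa_n$, and write $B_0:=B\cap[m]=\{b_1,\dots,b_r\}$. Since $b_1\le2$, we have $r\ge1$. For $p>r$ we have $b_p-p\ge m-r$. Therefore the number (8) is at most $n$.

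Take $\mathcal O\subseteq\mathcal U$ from Lemma 4.4. The image of the polynomial map $(U,E)\mapsto UE$ on $\mathcal U\times\mathbb R^{r\times n}$ contains all matrices with first basis $B_0$. Thus

$$X:=\{\operatorname{diag}((-1)^i)\,UE:\ U\in\mathcal O,\ E\in\mathbb R^{r\times n}\}$$

has codimension at most $n$. By (6), it suffices to prove that $I\le\omega(B)$ on $X$.

Fix $U\in\mathcal O$ and $\xi\in\mathbb R^r$. Put $\epsilon_i:=1$ if $(-1)^i(U\xi)_i>0$, and $\epsilon_i:=-1$ otherwise. We must bound $\sum_iw_i\epsilon_i$. A small perturbation of $\xi$ does not decrease this sum, so we may assume that $(U\xi)_i\ne0$ for $i\ge b_1$.

For $j\ge b_1$, the indices $b_1,\dots,j$ split into at most $\rho_j$ intervals on which $U\xi$ has constant sign. On each interval the $\epsilon_i$ alternate, and their sum is at most $1$. Hence

$$\sigma_j:=\sum_{i\le j}\epsilon_i\le\rho_j\qquad(j\in[m]).$$

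If $1\notin B$, then $\epsilon_1=-1$, so $\sigma_j\le\rho_j-1$ for all $j$. If $1\in B$ and $s\le j<s'$, then $\rho_j=j-1$. Since $\sigma_j\equiv j\pmod2$, we again get $\sigma_j\le\rho_j-1$. In both cases, summation by parts gives

$$\sum_{i=1}^mw_i\epsilon_i=\sum_{j=1}^m(w_j-w_{j+1})\sigma_j\le\omega(B).$$

*Proof of* (ii). Suppose that $c_n\le n$. There are finitely many possible data $(B_0,D_1,\dots,D_r)$. Hence, for some $M\in\Sigma_n$, the number (7) is at most $n$.

For $r<p\le n$ put $b_p:=m+p-r$ and $D_p:=[m]\setminus B_0$. Then

$$|D_p|\ge b_p-p\quad(p\in[n]),\qquad\sum_{p=1}^n|D_p|\le n. \tag{9}$$

In particular, $B:=\{b_1,\dots,b_n\}$ belongs to $\mathcal B_n$.

For $p\le r$, apply Lemma 4.3 with $J=B_0\setminus\{b_p\}$ and a vector $h$ that annihilates exactly these basis rows. For $p>r$, apply it with $J=B_0$ and $h=0$. We obtain

$$I(M)\ge w(B)-w_{b_p}-w(D_p)\qquad(p\in[n]). \tag{10}$$

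We first show that $I(M)\ge\kappa_n-w_1$. If some $D_p$ is empty, this follows from (10) and $w(B)\ge\omega(B)$. Otherwise, (9) forces $|D_p|=1$ for all $p$ and $B\subseteq[n+1]$. Then

$$I(M)\ge w([n+1])-3w_1=\omega(\{2,\dots,n+1\})-w_1\ge\kappa_n-w_1.$$

Next put $\ell:=\lceil n/2\rceil$. There are more than $n/2$ indices $p\ge\ell$, so by (9) one of them has $|D_p|\le1$. For this index, (10) gives

$$I(M)\ge w(B)-w_\ell-w_s\ge\omega(B)-w_\ell-w_{s'}.$$

The $n-s'+2$ elements of $B$ above $s'$ all satisfy $b_p-p\ge2$. Thus $2(n-s'+2)\le n$, which implies $s'\ge\ell$. Therefore $I(M)\ge\kappa_n-2w_\ell$.

The two bounds and (6) give $\mu>\kappa_n-\eta_n$, as required. □

For equal weights, integrality removes the gap between (i) and (ii). We recover Saari's theorem.

**Corollary 4.6.** ([15]) *If $w_1=\dots=w_m=1$ and $q$ is an integer with $m/2<q<m$, then*

$$N(\mathcal W)=\max\Big\{2q-m,\ \ 2q-m-1+\Big\lfloor\frac{2q-m-1}{2(m-q)}\Big\rfloor\Big\}.$$

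*Proof.* The quotas $q$ and $q-\frac12$ define the same rule. Apply Theorem 4.5(i) to the first and (ii) to the second. This shows that $N(\mathcal W)\ge n$ exactly when $\kappa_n<\mu=2q-m$.

Note that $\mu\le m-2$. The set $\{2,\dots,n+1\}$ has $\omega<\mu$ exactly when $n\le\mu$. Any other $B$ has $\omega(B)<\mu$ exactly when $r:=|B\cap[m]|\le\mu-1$. For given $r$, the least value of $\sum_p(b_p-p)$ is $(m-r)(n-r)$. For $n>\mu$, the condition is therefore $(m-r)(n-r)\le n$ with $r=\mu-1$. □

**Corollary 4.7.** *Assume that no coalition has weight $w([m])/2$, and let the coalitions of larger weight win. For $n\ge2$,*

$$w_1>w_2+\dots+w_{n+1}\ \Longrightarrow\ N(\mathcal W)\ge n\ \Longrightarrow\ w_1>w_2+\dots+w_n.$$

*Moreover, $\Sigma_n^i$ can have interior points only for $i=1$.*

*Proof.* The first inequality gives $\kappa_n<0<\mu$.

Now let $N(\mathcal W)\ge n$. The rule is decisive, so some $\Sigma_n^i$ has interior points. For any such $i$, choose $M\in\Sigma_n$ with $v_i=0$ and the other rows in general position. Let $J$ consist of the $\min\{n-1,m-1\}$ heaviest other voters. Some $h$ annihilates exactly the rows in $J\cup\{i\}$. No set $P(h')$ wins, so Lemma 4.3 gives

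$$0>I(M)\ge w(J)-w_i.$$

Hence $i=1$, and the second inequality holds. □

**Example 4.8.** *(a) Take nine voters of weight $10$, at least three of weight $1$, and $n=9$. Then $\omega(\{2,\dots,10\})=71$, while $\omega(\{1,\dots,6,10,11,12\})=63$. The second set corresponds to configurations in which the nine heavy gradients span a six-dimensional space. Such partial degeneracies therefore enter the minimum defining $\kappa_n$.*

*(b) Let $\Gamma$ be a graph on $[m]$, $m\ge9$. Let a coalition win if its complement has at most one element or is an edge of $\Gamma$. If $\Gamma$ is planar, it lies in the boundary of a simplicial $3$-polytope by Steinitz's theorem [21]. Theorem 4.1 then gives $N\ge\lfloor4(m-4)/3\rfloor$. For the complete graph, Corollary 4.6 gives $N=\lfloor5(m-5)/4\rfloor$.*

### 4.3 Complexity of the exact value

We use two known results. First, it is NP-complete to decide whether given positive integers can be split into two groups of equal sum [10]. Second, realizability of uniform oriented matroids of rank three is complete for the existential theory of the reals, $\exists\mathbb R$ [12, 18].

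An instance of the second problem assigns signs $(\sigma^Q_j)_{j\in Q}$ to each four-element subset $Q$ of a finite set. It asks for vectors $u_j\in\mathbb R^3$ in general position such that $(\sigma_j^Qu_j)_{j\in Q}$ is positively dependent for every $Q$.

**Theorem 4.9.** (i) *Deciding whether $N(\mathcal W)\ge2$ is NP-hard for weighted majority rules without ties, with weights given in binary.*

(ii) *For each fixed $n\ge5$, deciding whether $N(\mathcal W)\ge n$ is $\exists\mathbb R$-hard for decisive rules given by monotone Boolean formulas.*

*Proof.* (i) Let $a_1,\dots,a_t$ be positive integers with even sum $a$. Use the weights $a+1,a,a_1,\dots,a_t$. Their total $3a+1$ is odd.

Suppose that $N(\mathcal W)\ge2$. By Corollaries 4.2 and 4.7, some $M\in\Sigma_2$ has $v_1=0$ and its other rows in general position. For $0\ne h\perp v_2$, Lemma 4.3 gives

$$0>-1+|w(P(h))-w(P(-h))|.$$

Thus $P(h)$ and $P(-h)$ split the $a_j$ equally.

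Conversely, suppose that an equal splitting exists. Place voter $2$ and the two groups near three unit vectors at mutual angles $2\pi/3$. Every open half-plane bounded by a line through $0$ misses one cluster, so it carries weight at most $3a/2$. Hence $\Sigma_2^1$ has interior points.

(ii) *Step 1.* For each element $j$ of the oriented matroid introduce voters $j_0,j_1,j_2,j_3$. Let $\mathcal W_0$ be generated by the following coalitions:

- the sets $\{j_0,j_1,j_2,j_3\}$;
- for each $Q$, all sets that select $j_0$ when $\sigma_j^Q=1$ and one of $j_1,j_2,j_3$ when $\sigma_j^Q=-1$.

Given a realization, put $v_{j_0}:=u_j$. Choose $v_{j_1},v_{j_2},v_{j_3}$ close to $-u_j$, with $-u_j$ in the interior of their cone. Each generating coalition then has $0$ in the interior of its convex hull. Hence (5) holds for $\mathcal W_0$ on an open set of configurations in $\mathbb R^3$.

Conversely, suppose that a configuration in general position satisfies (5) for $\mathcal W_0$. Put $u_j:=v_{j_0}$. Then $-u_j$ is a positive combination of $v_{j_1},v_{j_2},v_{j_3}$. If a functional were positive on all $\sigma_j^Qu_j$, $j\in Q$, it would thus be positive on a generating coalition. So the $u_j$ form a realization.

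*Step 2.* Add $n-3\ge2$ new voters. Let a coalition win in $\mathcal W_1$ if it contains all of them and a member of $\mathcal W_0$. We claim that $\Sigma_n(A_{\mathcal W_1})$ has interior points exactly when the instance is realizable.

If it has interior points, choose a configuration in general position in it. Factoring out the span of the new vectors gives a configuration in general position in $\mathbb R^3$ that satisfies (5) for $\mathcal W_0$.

Conversely, lift the vectors $v$ of Step 1 to $(v,-1,\dots,-1)$, and give the new voters the last $n-3$ unit vectors. Each old winning coalition has a convex combination that is a negative combination of the new vectors. This persists under small perturbations, which proves the claim.

*Step 3.* Let $V$ be the voter set of $\mathcal W_1$, and add one more voter $*$. For $S\subseteq V$ define

$$S\in\mathcal W\iff S\in\mathcal W_1,\qquad S\cup\{*\}\in\mathcal W\iff V\setminus S\notin\mathcal W_1.$$

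Since $\mathcal W_1$ is proper, $\mathcal W$ is a decisive rule. Let $F$ be the evident polynomial-size formula for $\mathcal W_1$, and let $F'$ result from interchanging $\wedge$ and $\vee$. Then $\mathcal W$ is given by $F\vee(*\wedge F')$.

Each voter added in Step 2 forms a winning pair with $*$. For $i\ne*$, one of these pairs avoids $i$. Two vectors in general position are not positively dependent, so $\Sigma_n^i$ has no interior. Finally, $\Sigma_n^*=\Sigma_n(A_{\mathcal W_1})$. The assertion follows from Corollary 4.2 and Step 2. □

## 5 Applications in locational analysis

Let $a^1,\dots,a^m\in\mathbb R^n$ be existing facilities. As in [2, Section 5.3], consider

$$f(x):=\big(\epsilon_1\|x-a^1\|_{(1)},\dots,\epsilon_m\|x-a^m\|_{(m)}\big)\to\min_{x\in\mathbb R^n}, \tag{MP}$$

where $\epsilon_i=1$ means attraction and $\epsilon_i=-1$ means repulsion. Solutions are understood as weakly minimal with respect to $A_{\mathcal W}$ for a rule $\mathcal W$.

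### 5.1 Ellipsoidal norms

**Theorem 5.1.** *Let $\|x\|_{(i)}^2=\langle H_ix,x\rangle$ with $H_i$ positive definite.*

(i) *Let $n>N(\mathcal W)$. For any fixed $H_i$ and $\epsilon_i$, problem* (MP) *has no local solution for almost every $(a^1,\dots,a^m)$.*

(ii) *Let $n\le N(\mathcal W)$ and $\epsilon_i=1$ for all $i$. Then* (MP) *has a solution for a nonempty open set of data $(H_i,a^i)_{i\in[m]}$.*

(iii) *If, in addition, $\mathcal W$ is decisive, then* (MP) *with Euclidean norms has a solution for a nonempty open set of facility configurations.*

*Proof.* Strictly increasing transformations of the individual criteria do not change the solutions. We may therefore replace $f_i$ by

$$\epsilon_i\big(\tfrac12\langle H_ix,x\rangle-\langle H_ia^i,x\rangle\big).$$

The facilities now parametrize all linear perturbations by a linear bijection. Hence (i) and (ii) follow from Theorem 3.3.

For (iii), choose $i$ such that $\Sigma_n^i$ has interior points. Whenever $(a^i-a^j)_{j\ne i}$ lies in this interior, $a^i$ is critical. It is then a solution by Lemma 2.3. □

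### 5.2 The $\ell_1$ norm

For the norm emphasized in [2], no upper bound on the dimension holds for proper rules. Thus smoothness cannot be omitted from Theorem 3.3(ii). The special role of this norm for majority rule in the plane was observed in [19].

**Proposition 5.2.** *Let $\mathcal W$ be proper, let $\epsilon_i=1$ for all $i$, and let all norms be $\|\cdot\|_1$. For every $n$, problem* (MP) *has a solution on the open set of configurations with $a^1<\dots<a^m$ in each coordinate.*

*Proof.* Let $j$ be the least index for which $[j]$ wins. Then both $[j-1]$ and $\{j+1,\dots,m\}$ lose. For $i<j<l$ we have

$$\|a^i-a^l\|_1=\|a^i-a^j\|_1+\|a^j-a^l\|_1.$$

Hence no point is closer than $a^j$ to both $a^i$ and $a^l$. The criteria improved by any move from $a^j$ therefore lie in one of the two losing coalitions. □

## Conclusions

For a semialgebraic domination cone, the single number $N(A)$ decides whether smooth unconstrained problems in $n$ variables can have persistent solutions. For voting rules it is governed by face structures of polyhedral cones. For weighted rules the critical quota is explicit up to the weight of one voter, and Theorem 4.9 excludes a polynomial-time exact formula unless P = NP. We have not treated constraints, variable domination structures, or the exact threshold for cones that are not semialgebraic.
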